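\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\def\ev{\mathbf e}\def\fv{\mathbf f}\def\gv{\mathbf g}\def\uv{\mathbf u}
\def\vv{\mathbf v}\def\wv{\mathbf w}\def\xv{\mathbf x}\def\yv{\mathbf y}
\def\zv{\mathbf z}\def\av{\mathbf a}\def\bv{\mathbf b}
\def\Bv{\mathbf B}\def\Gv{\mathbf G}\def\Iv{\mathbf I}\def\Jv{\mathbf J}
\def\Sv{\mathbf S}\def\Uv{\mathbf U}\def\Xv{\mathbf X}\def\Zv{\mathbf Z}
\def\muv{\boldsymbol\mu}\def\Rb{\mathbb R}\def\Vc{\mathcal V}
\def\Wc{\mathcal W}\def\Lc{\mathcal L}
\def\bp{\mathrm{bp}}\def\tr{\operatorname{tr}}

\title{Winsorized PCA with an Estimated Center:\\ Sharp Limits on Accuracy and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winsorized principal component analysis (WPCA) projects the data onto a ball before computing a principal subspace. For a known center, Han, Kim and Jung proved that at every dataset with normalized eigengap $\gamma$, the subspace has breakdown point at least $\gamma/2$ and moves by $O(\epsilon/\gamma)$ under $\epsilon$-contamination. We determine how far these guarantees extend when the center is estimated. For every similarity equivariant center, including the spatial median, two outliers can cause breakdown despite a constant eigengap. For convex M-estimators of location, the best possible guarantees are a breakdown point quadratic in $\gamma$ and a perturbation of order $\sqrt\epsilon$. We find both leading constants and show that Huber's estimator attains them, while its strong breakdown point stays linear in $\gamma$ for subspaces of dimension at least two. Its worst-case sampling error is of order $n^{-1/4}$, even for centrally symmetric distributions. Finally, we construct a center that recovers the linear bounds and the rate $n^{-1/2}$ up to logarithmic factors, in every dimension and without assumptions on the data.
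\end{abstract}

\section{INTRODUCTION}

Winsorization limits the influence of an observation by pulling it back to a ball, and someone has to decide where that ball is. In applications its center comes from the same data, outliers included. Spherical PCA (SPCA) is usually centered at the spatial median \citep{locantore}, and the generalized spatial sign methods of \citet{rr} and \citet{leyder} start from that estimator. Since the spatial median has breakdown point $1/2$, this step appears harmless.

\citet{han25} established finite-sample guarantees for the WPCA subspace of data that are already centered. They bounded its perturbation, its breakdown point in the sense of \citet{han24}, and a new strong breakdown point. These three bounds hold at every dataset and involve only the winsorized eigenvalues, so an analyst can read a certificate of robustness from the scree plot. Whether the certificate survives centering is the subject of this paper.

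Existing results on estimated centers do not settle the question. \citet{durre} and \citet{boente} give asymptotic theory for the spatial sign covariance at a fixed distribution. The nonasymptotic analysis of \citet{feng} assumes elliptical data separated from the center. The breakdown theorems of \citet{rr} and \citet{leyder} concern explosion or implosion of eigenvalues, which says nothing about the direction of eigenvectors. One can avoid a center by using pairwise differences \citep{visuri}, but this changes the matrix being estimated and does not produce a winsorized version of the sample.

Our findings are as follows, with $\gamma$ denoting the winsorized eigengap divided by the squared radius.

\textbf{Failure of Equivariant Centers.}
For every similarity equivariant center, there are arbitrarily large datasets with a constant eigengap at which two outliers cause breakdown (Theorem~\ref{thm:equiv}).

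\textbf{Sharp Limits for M-estimators.}
A convex M-estimator may be tuned to the radius. Even so, it cannot guarantee a breakdown point of larger order than $\gamma^2$, or a perturbation of smaller order than $\sqrt\epsilon$. Huber's estimator attains both limits with the exact leading constants. In contrast, its strong breakdown point remains linear in $\gamma$ when the subspace has dimension at least two (Theorems~\ref{thm:bp} and~\ref{thm:pert}).

\textbf{A Fourth-root Rate.}
With Huber's center, the distribution-free error is of exact order $n^{-1/4}$, and no estimator of the same target does better (Theorem~\ref{thm:acc}).

\textbf{A Center That Avoids These Limits.}
Weighting each observation by the mass near it gives a center, defined by a convex program, with breakdown point at least of order $\gamma/\log^\kappa(2/\gamma)$ for any fixed $\kappa>1/2$. The linear perturbation bound and the rate $n^{-1/2}$ are also recovered up to logarithms (Theorems~\ref{thm:acc} and~\ref{thm:new}).

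\section{WINSORIZED PCA WITH AN ESTIMATED CENTER}\label{sec:def}

Fix a radius $r>0$ and dimensions $1\le d<p$. We write $\|\cdot\|$ for the Euclidean and operator norms and identify a dataset $\Xv=(\xv_1,\dots,\xv_n)$ with its empirical distribution. A \emph{center} is a rule $\muv$ that assigns a point of $\Rb^p$ to a dataset or distribution $P$. Put
\[
\psi(\zv)=\frac{\zv}{r\vee\|\zv\|},\qquad
\Sv(P)=E_P\big[\psi(\xv-\muv(P))\,\psi(\xv-\muv(P))^\top\big].
\]
Thus $r^2\Sv$ is the winsorized covariance matrix. Let $\Vc_d(P)$ be the span of $d$ leading eigenvectors of $\Sv(P)$, with ties broken arbitrarily. Throughout, $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sv$ at the uncontaminated data or distribution, and $\gamma=\lambda_d-\lambda_{d+1}>0$. The largest and smallest principal angles between two subspaces are denoted by $\Theta$ and $\theta$.

\subsection{Classical Centers}

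We call a center \emph{similarity equivariant} if it ignores the order of the observations, lies in their convex hull, and commutes with translations, orthogonal maps and dilations. The mean, the spatial median and the Tukey median are examples.

A \emph{convex M-center} minimizes $\sum_i\varrho(\|\xv_i-\muv\|)$, where $\varrho:[0,\infty)\to\Rb$ is convex, nondecreasing and nonconstant, with bounded slope. (With unbounded slope, one outlier carries the center to infinity.) The loss may depend on $r$, $d$ and $p$. The choice $\varrho'(t)=(t/r)\wedge1$ gives the \emph{Huber center} \citep{huber}, which solves
\[
E_P\,\psi(\xv-\muv)=\mathbf 0.
\]
All solutions give the same $\Sv(P)$, by \eqref{eq:l2} below.

The weakness of M-centers appears between two distant groups of observations. If the center is slightly off the line joining them, it can slide along that line so that the directions to the groups turn by a small angle $\alpha$. The estimating equation changes only by order $\alpha^2$, while $\Sv$ changes by order $\alpha$.

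\subsection{The Local-mass Center}

To prevent this sliding, we let a group pull harder as the center moves away from it. Fix $q\in(0,1)$ and set
\[
k(t)=(1+t^q)^{-1/q},\qquad A(m)=1+\big(\log(8/m)\big)^{-q},\qquad \kappa=\frac{1+q}{2-q},
\]
for $t\geq0$ and $0<m\le1$. Then $\kappa=1$ at $q=1/2$, and $\kappa\downarrow1/2$ as $q\downarrow0$. Lift $\xv\sim P$ to $\xi=(\xv,\pm r)\in\Rb^{p+1}$ with an independent fair sign, and let $\zeta$ be an independent copy of $\xi$. A smoothed version of the mass within distance $\rho$ of $\xi$, and the resulting weight, are
\[
m_\xi(\rho)=E_\zeta\,k(\|\xi-\zeta\|/\rho),\qquad a_\xi(\rho)=A(m_\xi(\rho))\in[1,2].
\]
Neither depends on the sign in $\xi$.

\begin{defn}
The local-mass center of $P$ is the zero of
\[
\Gv_P(\muv)=E\Big[a_\xi(\rho_\xi)\,\frac{\muv-\xv}{\rho_\xi}\Big],\qquad
\rho_\xi=\sqrt{r^2+\|\xv-\muv\|^2}.
\]
\end{defn}

Since $a_\xi$ is nondecreasing with values in $[1,2]$, the map $\Gv_P$ is the gradient of the finite, strictly convex and coercive function $\muv\mapsto E\int_{\|\xi\|}^{\rho_\xi}a_\xi(t)\,dt$. The zero therefore exists and is unique. It commutes with translations and orthogonal maps. In particular, it is the center of symmetry of any centrally symmetric distribution, including any elliptical one. Once the pairwise distances are known, one evaluation of $\Gv_\Xv$ takes $O(n^2+np)$ operations. Below, $C_q$ and $c_q$ are positive constants that depend only on $q$.

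\section{ACCURACY WITH AN ESTIMATED CENTER}\label{sec:acc}

Let $\Xv$ consist of $n$ independent draws from an arbitrary distribution $P$, and let $\Theta_n=\Theta(\Vc_d(\Xv),\Vc_d(P))$. With a known center, $\Sv(\Xv)$ is an average of independent matrices of Frobenius norm at most one, so $E\sin\Theta_n\le2/(\gamma\sqrt n)$. Estimating the center can change the exponent.

\begin{thm}\label{thm:acc}
\begin{enumerate}
\item[(a)] With the Huber center, $E\sin\Theta_n\le 8n^{-1/4}/\gamma$ for every $P$.
\item[(b)] Let $p=2$ and $d=1$, and use the Huber center. There is an absolute constant $c>0$ such that, for every large $n$, some centrally symmetric $P$ with $\gamma\ge1/2$ has $E\sin\Theta_n\ge cn^{-1/4}$. Moreover, every estimator $\widehat\Vc$ satisfies
\[
\sup_{P:\,\gamma\ge1/2}E\sin\Theta(\widehat\Vc,\Vc_1(P))\ge cn^{-1/4}.
\]
\item[(c)] With the local-mass center, $E\sin\Theta_n\le C_q\log^\kappa(2n)/(\gamma\sqrt n)$ for every $P$.
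\end{enumerate}
\end{thm}

At a centrally symmetric $P$, the two centers define the same population subspace. On this class, parts (b) and (c) thus compare two estimators of one target, and their worst-case errors differ by nearly a factor $n^{1/4}$. The distribution in (b) depends on $n$, so there is no conflict with the limit theorems of \citet{durre}.

\section{ROBUSTNESS WITH AN ESTIMATED CENTER}\label{sec:rob}

An \emph{$\epsilon$-contamination} of $\Xv$ is a dataset $\Zv$ obtained by replacing at most $\epsilon n$ points. The center is recomputed from $\Zv$. The breakdown point $\bp(\Vc_d;\Xv)$ is the least $\epsilon\in\{1/n,\dots,1\}$ with $\sup_\Zv\Theta(\Vc_d(\Zv),\Vc_d(\Xv))=\pi/2$. For $d\le p/2$, the strong breakdown point $\overline{\bp}(\Vc_d;\Xv)$ is defined with $\theta$ in place of $\Theta$. When the center is held fixed, \citet{han25} show that
\begin{equation}\label{eq:known}
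\bp\ge\frac\gamma2,\qquad
\overline{\bp}\ge\max_{d_0\le d}\frac1{2d_0}\sum_{j=1}^{d_0}(\lambda_j-\lambda_{d+j}),\qquad
\sin\Theta\le\frac{2\epsilon}\gamma .
\end{equation}

\subsection{Breakdown Point Analysis}

We first show that, for an equivariant center, no positive function of the eigengap bounds the breakdown point from below.

\begin{thm}\label{thm:equiv}
For every similarity equivariant center, there are datasets $\Xv$ of arbitrarily large size $n$ with
\[
\gamma\ge\frac1{8d}\qquad\text{and}\qquad\bp(\Vc_d;\Xv)\le\frac2n .
\]
\end{thm}

A center that takes the radius into account can do better. The next theorem gives the limit for convex M-centers.

\begin{thm}\label{thm:bp}
\begin{enumerate}
\item[(a)] For every convex M-center and every $\eta>0$, there is a dataset $\Xv$ with $0<\gamma<\eta$ and $|\lambda_d-1/(2d)|<\eta$ such that
\[
\bp(\Vc_d;\Xv)\le(1+\eta)\frac{\gamma^2}{16\lambda_d}.
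\]
\item[(b)] With the Huber center, every $\Xv$ satisfies
\[
\bp(\Vc_d;\Xv)\ge\frac{\gamma^2}{16\lambda_d+36\gamma}.
\]
\item[(c)] With the Huber center and $2\le d\le p/2$, every $\Xv$ satisfies
\[
\overline{\bp}(\Vc_d;\Xv)\ge\frac14\sum_{j=1}^{d-1}(\lambda_{j+1}-\lambda_{d+j})\ge\frac{(d-1)\gamma}4 .
\]
\end{enumerate}
\end{thm}

Parts (a) and (b) agree in both the exponent and the constant $16$. For $d=1$ and $\gamma=0.01$, the bound \eqref{eq:known} certifies resistance to $0.5\%$ contamination, whereas the example in (a) breaks down at about $0.0013\%$. No observation in the example lies in the interior of the ball, so (a) also applies to SPCA centered at the spatial median.

Part (c) shows that the two notions of breakdown respond differently to centering. The square-root effect always involves the direction in which the center moves. On the hyperplane orthogonal to that direction, $\Sv$ changes by only $O(\epsilon)$. When $\lambda_1=\lambda_d$ and $\lambda_{d+1}=\lambda_{2d}$, the bound in (c) is $(d-1)/2$ times the strong bound in \eqref{eq:known}.

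\subsection{Subspace Perturbation Bounds}

The linear perturbation bound fails as well, and it does so even when the eigengap is large. Write $\Theta_\Zv=\Theta(\Vc_d(\Zv),\Vc_d(\Xv))$.

\begin{thm}\label{thm:pert}
\begin{enumerate}
\item[(a)] Fix a convex M-center, $\eta>0$, and numbers $l_1\ge\dots\ge l_p>0$ with sum one and $l_d>l_{d+1}$. There are a dataset $\Xv$ with $\max_j|\lambda_j-l_j|<\eta$, an $\epsilon\in(0,\eta)$ and an $\epsilon$-contamination $\Zv$ such that
\[
\Theta_\Zv\ge(2-\eta)\frac{\sqrt{\lambda_d\epsilon}}\gamma .
\]
\item[(b)] With the Huber center, every $\Xv$ and every $\epsilon$-contamination $\Zv$ satisfy
\begin{equation}\label{eq:pert}
\sin\Big(2\Theta_\Zv\wedge\frac\pi2\Big)\le\frac{4\sqrt{\lambda_d\epsilon}+18\epsilon}{\gamma}.
\end{equation}
\end{enumerate}
\end{thm}

As $\epsilon\to0$, \eqref{eq:pert} gives $\Theta_\Zv\le(2+o(1))\sqrt{\lambda_d\epsilon}/\gamma$, which matches (a). The local-mass center escapes these lower bounds because its weights depend on the whole sample.

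\begin{thm}\label{thm:new}
With the local-mass center, every $\Xv$ and every $\epsilon$-contamination $\Zv$, $0<\epsilon\le1$, satisfy
\begin{equation}\label{eq:new}
\frac1n\sum_{i=1}^n\big\|\psi(\xv_i-\muv(\Xv))-\psi(\zv_i-\muv(\Zv))\big\|\le C_q\,\epsilon\log^\kappa\frac2\epsilon .
\end{equation}
Consequently,
\[
\sin\Theta_\Zv\le\frac{C_q\,\epsilon\log^\kappa(2/\epsilon)}\gamma
\qquad\text{and}\qquad
\bp(\Vc_d;\Xv)\ge\frac{c_q\,\gamma}{\log^\kappa(2/\gamma)} .
\]
\end{thm}

The constants do not depend on $n$, $p$, $d$ or $r$. Inequality \eqref{eq:new} controls the entire winsorized dataset, so it also applies to the average of any Lipschitz function computed from it.

\section{CONCLUSION}

A high breakdown point for the center does not make the centered subspace robust. The known-center guarantees for WPCA disappear under similarity equivariant centering. Under convex M-estimation, the breakdown point becomes quadratic in the eigengap and the perturbation grows like $\sqrt\epsilon$, with Huber's center optimal to first order. The examples behind these limits are clustered data, and they leave the theory for elliptical models untouched.

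The local-mass center shows that a polynomial loss can be avoided. We have not determined whether some center removes the remaining logarithm, and we have kept the radius fixed. Estimating the center and radius together is a natural next problem.

\begin{thebibliography}{99}
\bibitem[Boente et al.(2019)]{boente} Boente, G., Rodriguez, D., and Sued, M. (2019). The spatial sign covariance operator: Asymptotic results and applications. \emph{J. Multivariate Anal.}, 170.
\bibitem[Davis and Kahan(1970)]{dk} Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7.
\bibitem[Dunkl and Williams(1964)]{dw} Dunkl, C. F. and Williams, K. S. (1964). A simple norm inequality. \emph{Amer. Math. Monthly}, 71.
\bibitem[D\"urre et al.(2014)]{durre} D\"urre, A., Vogel, D., and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. \emph{J. Multivariate Anal.}, 130.
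\bibitem[Feng(2026)]{feng} Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
\bibitem[Han et al.(2024)]{han24} Han, S., Kim, K., and Jung, S. (2024). Robust SVD made easy: A fast and reliable algorithm for large-scale data analysis. arXiv:2402.09754.
\bibitem[Han et al.(2025)]{han25} Han, S., Kim, K., and Jung, S. (2025). Subspace recovery in winsorized PCA: Insights into accuracy and robustness. arXiv:2502.16391.
\bibitem[Huber(1964)]{huber} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35.
\bibitem[Koltchinskii(1997)]{kolt} Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.}, 25.
\bibitem[Kovalev(2014)]{kovalev} Kovalev, L. V. (2014). Bi-Lipschitz embedding of projective metrics. \emph{Conform. Geom. Dyn.}, 18.
\bibitem[Krauthgamer et al.(2005)]{klmn} Krauthgamer, R., Lee, J. R., Mendel, M., and Naor, A. (2005). Measured descent: A new embedding method for finite metrics. \emph{Geom. Funct. Anal.}, 15.
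\bibitem[Leyder et al.(2024)]{leyder} Leyder, S., Raymaekers, J., and Verdonck, T. (2024). Generalized spherical principal component analysis. \emph{Stat. Comput.}, 34.
\bibitem[Locantore et al.(1999)]{locantore} Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T., and Cohen, K. L. (1999). Robust principal component analysis for functional data. \emph{Test}, 8.
\bibitem[Raymaekers and Rousseeuw(2019)]{rr} Raymaekers, J. and Rousseeuw, P. J. (2019). A generalized spatial sign covariance matrix. \emph{J. Multivariate Anal.}, 171.
\bibitem[Visuri et al.(2000)]{visuri} Visuri, S., Koivunen, V., and Oja, H. (2000). Sign and rank covariance matrices. \emph{J. Statist. Plann. Inference}, 91.
\end{thebibliography}

\appendix
\section{SUPPLEMENTARY MATERIAL}

\subsection{Technical details in Section~\ref{sec:def}}

\subsubsection{Moving the center}

The first lemma quantifies the familiar monotonicity of convex estimating equations \citep{kolt}. It uses the identity behind the inner product form of the inequality of \citet{dw}.

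\begin{lem}\label{lem:mono}
Let $\ev$ be a unit vector, $\Pi=\Iv-\ev\ev^\top$, and $\tilde\zv=\zv-D\ev$ with $D\ge0$. Put $\yv=\psi(\zv)$, $\tilde\yv=\psi(\tilde\zv)$ and $\tau=\ev^\top(\yv-\tilde\yv)$. Then $\Pi\yv$ and $\Pi\tilde\yv$ are positive multiples of $\Pi\zv$, and
\[
\|\yv-\tilde\yv\|^2\le2\tau,\qquad \big|\|\Pi\yv\|^2-\|\Pi\tilde\yv\|^2\big|\le2\tau .
\]
\end{lem}

\begin{proof}
We may assume $D>0$. With $\rho=r\vee\|\zv\|$ and $\tilde\rho=r\vee\|\tilde\zv\|$,
\begin{equation}\label{eq:identity}
D\tau=(\yv-\tilde\yv)^\top(\rho\yv-\tilde\rho\tilde\yv)
=\frac{\rho+\tilde\rho}2\|\yv-\tilde\yv\|^2+\frac{\rho-\tilde\rho}2\big(\|\yv\|^2-\|\tilde\yv\|^2\big).
\end{equation}
The last term is nonnegative and $D\le\rho+\tilde\rho$, which gives the first inequality. Next, $\Pi\yv=\Pi\zv/\rho$ and $\Pi\tilde\yv=\Pi\zv/\tilde\rho$, and these agree if $\rho=\tilde\rho$. If $\rho<\tilde\rho$, then $\|\tilde\yv\|=1\ge\|\yv\|$, so
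\[
0\le\|\Pi\yv\|^2-\|\Pi\tilde\yv\|^2\le(\ev^\top\tilde\yv)^2-(\ev^\top\yv)^2\le2\tau .
\]
The case $\rho>\tilde\rho$ is symmetric.
\end{proof}

Taking expectations shows that, for every $P$, $\muv$ and $\tilde\muv$,
\begin{equation}\label{eq:l2}
E_P\|\psi(\xv-\muv)-\psi(\xv-\tilde\muv)\|^2\le2\|E_P\psi(\xv-\muv)-E_P\psi(\xv-\tilde\muv)\| .
\end{equation}
To pass to covariance matrices we use $\|\yv\yv^\top-\tilde\yv\tilde\yv^\top\|\le2\|\yv-\tilde\yv\|$ on the unit ball. To pass to subspaces we use the following two-dimensional form of the $\sin2\Theta$ argument of \citet{dk}.

\begin{lem}\label{lem:plane}
Let $\Vc$ and $\Wc$ be leading $d$-dimensional eigenspaces of symmetric matrices $\Sv$ and $\tilde\Sv$, with largest principal angle $\Theta>0$. Let $\lambda_j$ be the eigenvalues of $\Sv$. There are a plane $\Lc$ and a symmetric matrix $\Bv$, with eigenvalues $\pm1$ on $\Lc$ and zero on $\Lc^\perp$, such that
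\[
(a-\lambda_{d+1})\sin(2\Theta\wedge\tfrac\pi2)\le\tr\Bv(\Sv-\tilde\Sv),\qquad
a:=\max_{\uv\in\Lc,\,\|\uv\|=1}\uv^\top\Sv\uv\ge\lambda_d .
\]
In particular, $\gamma\sin\Theta\le2\|\Sv-\tilde\Sv\|$.
\end{lem}

\begin{proof}
Let $\Lc$ be spanned by principal vectors $\vv\in\Vc$ and $\wv\in\Wc$ for the angle $\Theta$. The unit vector $\vv_\perp=(\wv-\vv\cos\Theta)/\sin\Theta$ lies in $\Vc^\perp$. Hence the compression of $\Sv$ to $\Lc$ has eigenvectors $\vv,\vv_\perp$, with eigenvalues $a\ge\lambda_d$ and $b\le\lambda_{d+1}$. In the same way, $\wv$ is a leading eigenvector of the compression of $\tilde\Sv$, whose eigenvalues we call $\tilde a\ge\tilde b$. In the basis $(\vv,\vv_\perp)$, take
\[
\Bv=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad \phi=(2\Theta\wedge\tfrac\pi2)-\tfrac\pi2 .
\]
Then $\tr\Bv\Sv=(a-b)\sin(2\Theta\wedge\frac\pi2)$ and $\tr\Bv\tilde\Sv=(\tilde a-\tilde b)\cos(\phi-2\Theta)\le0$.
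\end{proof}

\subsubsection{Properties of the local-mass center}

We use the following facts, each checked by direct calculation. The kernel $k$ is decreasing, and
\begin{equation}\label{eq:k}
k(t)\le\frac1{1+t},\qquad k(2t)\ge\frac{k(t)}2,\qquad c_q(t^q\wedge t^{-1})\le-tk'(t)\le k(t).
\end{equation}
The derivative $A'(m)=q/\{m\log^{1+q}(8/m)\}$ is decreasing on $(0,1]$ and has integral at most one. The product $mA'(m)$ is increasing and at most $1/2$. With \eqref{eq:k}, this gives
\begin{equation}\label{eq:a}
0\le\rho\,a_\xi'(\rho)\le\tfrac12 .
\end{equation}
Finally, if $T$ is the distribution function of a real random variable evaluated at that variable, then $\Pr(T\le t)\le t$. Hence $Ef(T)\le\int_0^1f$ for every nonnegative decreasing $f$.

\begin{lem}\label{lem:sens}
If $\Zv$ is an $\epsilon$-contamination of $\Xv$, then $\|\Gv_\Xv(\muv)-\Gv_\Zv(\muv)\|\le8\epsilon$ for every $\muv$.
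\end{lem}

\begin{proof}
Interpolate linearly between the two lifted empirical distributions. Call the interpolant $P_t$ and the difference of the endpoints $\Delta$, so that $\sum_\zeta|\Delta(\zeta)|\le2\epsilon$. Write $k_{\xi\zeta}=k(\|\xi-\zeta\|/\rho_\xi)$ and $m_\xi=\sum_\zeta P_t(\zeta)k_{\xi\zeta}$. For $0<t<1$, the derivative of $\Gv$ in $t$ has norm at most
\[
\sum_\zeta|\Delta(\zeta)|\,\Big(2+E_{\xi\sim P_t}\big[k_{\xi\zeta}A'(m_\xi)\big]\Big).
\]
Fix $\zeta$ and let $T_\xi=P_t\{\chi:\|\chi-\zeta\|\le\|\xi-\zeta\|\}$. Each $\chi$ in this set is within $2\|\xi-\zeta\|$ of $\xi$, so $m_\xi\ge T_\xi k_{\xi\zeta}/2$. Since $A'$ decreases and $mA'(m)$ increases,
\[
k_{\xi\zeta}A'(m_\xi)\le k_{\xi\zeta}A'(T_\xi k_{\xi\zeta}/2)\le2A'(T_\xi).
\]
The right side has expectation at most $2\int_0^1A'\le2$. The derivative therefore has norm at most $8\epsilon$.
\end{proof}

The next lemma replaces the square root implicit in \eqref{eq:l2} by a logarithm. It treats $\Gv_P$ as an embedding of the metric given by the mean change of direction to the data. This viewpoint is close to that of \citet{kovalev}, whose embeddings of projective metrics need a transversality condition. Using the growth of local mass to handle all scales together is familiar from metric embeddings \citep{klmn}.

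\begin{lem}\label{lem:coer}
For every $P$, $\muv$, $\tilde\muv$ and $\sigma\in(0,1]$, with $\Gamma=\|\Gv_P(\tilde\muv)-\Gv_P(\muv)\|$,
\[
E_P\|\psi(\xv-\muv)-\psi(\xv-\tilde\muv)\|\le3\sigma+C_q\,\Gamma\log^\kappa(2/\sigma).
\]
\end{lem}

\begin{proof}
Regard $\Rb^p$ as $\Rb^p\times\{0\}$, and write $\tilde\muv=\muv+D\ev$ with $D>0$ and $\|\ev\|=1$. For $t\in[0,D]$ put
\[
\rho_\xi(t)=\|\muv+t\ev-\xi\|,\qquad \Uv_\xi(t)=\frac{\muv+t\ev-\xi}{\rho_\xi(t)} .
\]
The last coordinate cancels between the two signs, so $\Gv_P(\muv+t\ev)=E[a_\xi(\rho_\xi(t))\Uv_\xi(t)]$ in $\Rb^{p+1}$. Define
\begin{gather*}
\gv_\xi=\Uv_\xi(D)-\Uv_\xi(0),\qquad \tau_\xi=\ev^\top\gv_\xi,\qquad \delta=E\|\gv_\xi\|,\\
R_\xi=\rho_\xi(0)+\rho_\xi(D),\qquad \omega_\xi=D/R_\xi\in(0,1],\qquad M=E\omega_\xi .
\end{gather*}
The identity \eqref{eq:identity} for unit vectors reads $\|\gv_\xi\|^2=2\omega_\xi\tau_\xi$. Thus $\|\gv_\xi\|\le2\omega_\xi$ and $\delta\le2M$. With $s=\|\xi-\zeta\|$, we also have $\rho_\xi(t)\le R_\xi$ and $|R_\xi-R_\zeta|\le2s\le R_\xi+R_\zeta$.

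\emph{Step 1: quantities controlled by $\Gamma$.}
Let $c=\ev^\top\Uv_\xi(t)$. Then $d\rho_\xi/dt=c$ and $dc/dt=(1-c^2)/\rho_\xi\geq0$. By \eqref{eq:a},
\[
\frac d{dt}(a_\xi c)=a_\xi'+(a_\xi-\rho_\xi a_\xi')\frac{dc}{dt}\ge a_\xi'+\frac12\frac{dc}{dt}.
\]
Set $K=E\int_0^Da_\xi'(\rho_\xi(t))\,dt$. Integration gives $K+E\tau_\xi/2\le\Gamma$. The weights $w_\xi=a_\xi(\rho_\xi(0))\in[1,2]$ satisfy $E|a_\xi(\rho_\xi(D))-w_\xi|\le K$, so $\|Ew_\xi\gv_\xi\|\le\Gamma+K$. In summary,
\begin{equation}\label{eq:step1}
K\le\Gamma,\qquad E\tau_\xi\le2\Gamma,\qquad\|Ew_\xi\gv_\xi\|\le2\Gamma .
\end{equation}

\emph{Step 2: a lower bound on $K$.}
By \eqref{eq:k},
\[
m_\xi(\rho_\xi(t))\le E_\zeta\frac{R_\xi}{R_\xi+s}\le 1\wedge E_\zeta\frac{2R_\xi}{R_\zeta}=1\wedge\frac{2M}{\omega_\xi}.
\]
The last expression is at least $M$. Since $A'$ decreases, it follows that $A'(m_\xi(\rho_\xi(t)))\ge q\omega_\xi/(2M\ell)$, where $\ell=\log^{1+q}(8/M)$. Bounding $m_\xi'$ from below by \eqref{eq:k}, we obtain
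\begin{equation}\label{eq:step2}
E[\omega_\xi I_{\xi\zeta}]\le C_qM\ell K,\qquad
I_{\xi\zeta}:=\int_0^D\Big(\frac{s^q}{\rho_\xi(t)^{1+q}}\wedge\frac1s\Big)dt .
\end{equation}

\emph{Step 3: comparison of two points.}
Let $J_{\xi\zeta}=\|\omega_\zeta\gv_\xi-\omega_\xi\gv_\zeta\|$ and $\beta\in(0,1/2]$. We claim that, if $\omega_\xi\ge\omega_\zeta$, then
\begin{equation}\label{eq:step3}
J_{\xi\zeta}\le C\beta^{1-q}\omega_\xi I_{\xi\zeta}+\frac{\omega_\zeta\tau_\xi+\omega_\xi\tau_\zeta}{2\beta}
\end{equation}
with an absolute constant $C$.

Suppose first that $s\le\beta\rho_\xi(t)$ for all $t\in[0,D]$. Then $H:=\int_0^Ds\rho_\xi(t)^{-2}dt\le\beta^{1-q}I_{\xi\zeta}$. The second derivative of $\zv\mapsto\zv/\|\zv\|$ has norm at most $C/\|\zv\|^2$. Also, the segment from $\xi$ to $\zeta$ stays at distance at least $\rho_\xi(t)/2$ from $\muv+t\ev$. Hence $\|\gv_\xi-\gv_\zeta\|\le CH$. Moreover, $\omega_\xi-\omega_\zeta\le2sD/R_\xi^2\le2H$. Therefore
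\[
J_{\xi\zeta}\le(\omega_\xi-\omega_\zeta)\|\gv_\xi\|+\omega_\xi\|\gv_\xi-\gv_\zeta\|\le C\omega_\xi H,
\]
which proves \eqref{eq:step3} in this case.

Otherwise $s>\beta\rho_\xi(t_0)$ for some $t_0$. Put $b=\rho_\xi(t_0)+s$, so that $s\ge\beta b/2$ and $b\le2R_\zeta$. On a subinterval of $[0,D]$ of length $D\wedge b$ containing $t_0$, we have $\rho_\xi(t)\le2b$. Thus
\[
I_{\xi\zeta}\ge(D\wedge b)\frac{s^q}{(2b)^{1+q}}\ge\frac{\beta^q\omega_\zeta}{16}.
\]
The bound $\|\gv\|=\sqrt{2\omega\tau}\le\beta\omega+\tau/(2\beta)$, applied at $\xi$ and at $\zeta$, gives
\[
J_{\xi\zeta}\le2\beta\omega_\xi\omega_\zeta+\frac{\omega_\zeta\tau_\xi+\omega_\xi\tau_\zeta}{2\beta},
\]
and \eqref{eq:step3} follows.

\emph{Step 4: averaging.}
As $J$ is symmetric, \eqref{eq:step1}--\eqref{eq:step3} imply $EJ_{\xi\zeta}\le C_qM\Gamma(\beta^{1-q}\ell+\beta^{-1})$. Now
\[
(E_\zeta w_\zeta\omega_\zeta)\,\gv_\xi=E_\zeta\big[w_\zeta(\omega_\zeta\gv_\xi-\omega_\xi\gv_\zeta)\big]+\omega_\xi E_\zeta[w_\zeta\gv_\zeta].
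\]
Taking norms and expectations yields $M\delta\le2EJ_{\xi\zeta}+2M\Gamma$. With $\beta=\frac12\ell^{-1/(2-q)}$ we get $\delta\le C_q\Gamma\log^\kappa(8/M)$. If $\delta>\sigma$, then $M>\sigma/2$. In every case, therefore, $\delta\le\sigma+C_q\Gamma\log^\kappa(2/\sigma)$.

Finally, if $\Uv_\xi(t)=(\uv,u_0)$, then $\psi(\xv-\muv-t\ev)=-\uv/(\|\uv\|\vee|u_0|)$. The denominator is $1$-Lipschitz and at least $1/\sqrt2$ on the unit sphere, so this map is $3$-Lipschitz there. The lemma follows.
\end{proof}

\subsection{Technical details in Section~\ref{sec:acc}}

\subsubsection{Proof of Theorem~\ref{thm:acc}}

\begin{proof}
Let $\muv=\muv(P)$ and $\delta_n=n^{-1}\sum_i\|\psi(\xv_i-\muv)-\psi(\xv_i-\muv(\Xv))\|$. The sample matrix centered at $\muv$ differs from $\Sv(P)$ by at most $n^{-1/2}$ in expected Frobenius norm. By Lemma~\ref{lem:plane},
\begin{equation}\label{eq:risk}
\gamma E\sin\Theta_n\le2n^{-1/2}+4E\delta_n .
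\end{equation}

(a) The vectors $\psi(\xv_i-\muv)$ are independent, have mean zero, and have norm at most one. Applying \eqref{eq:l2} to the empirical distribution gives $E\delta_n^2\le2n^{-1/2}$. Now use \eqref{eq:risk} and $2+4\sqrt2<8$.

(b) Let $h=c_0n^{-1/4}$, $\av=(1,h)$ and $\bv=(2,0)$. Consider distributions with weights $w_1,\dots,w_4$ on $L\av,L\bv,-L\av,-L\bv$, where $L$ will be chosen large after $n$. Let $P$ have equal weights. It is centrally symmetric, and its matrix has entries $S_{11}=1-o(1)$, $S_{22}=o(1)$ and $S_{12}=h/2+o(h)$.

Call the weights \emph{tilted} if $|w_j-1/4|\le n^{-1/2}$ for all $j$ and $w_1+w_2-w_3-w_4\ge n^{-1/2}$. Seen from $L\av$, the other three atoms have directions
\[
\uv_2=(1,-h),\qquad\uv_3=(-1,-h),\qquad\uv_4=(-1,-h/3),
\]
up to errors $O(h^2)$. Using the exact directions, put $\yv=-(w_2\uv_2+w_3\uv_3+w_4\uv_4)/w_1$. Uniformly over tilted weights,
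\[
1-o(1)\le y_1\le1-n^{-1/2}+O(h^2),\qquad y_2=7h/3+o(h).
\]
Hence $\|\yv\|<1$ for a small absolute constant $c_0$ and all large $n$. At the point $\muv_*=L\av-r\yv$ we then have $\psi(L\av-\muv_*)=\yv$. The other three winsorized vectors tend to $\uv_2,\uv_3,\uv_4$ as $L\to\infty$, so $E\psi(\xv-\muv_*)\to\mathbf 0$, uniformly over tilted weights. By \eqref{eq:l2}, the matrices at $\muv_*$ and at the Huber center have the same limit. For sufficiently large $L$, the tilted distributions therefore have $S_{11}=1-o(1)$, $S_{22}=o(1)$ and
\[
S_{12}=\tfrac14\big(\tfrac73h-h+h+\tfrac13h\big)+o(h)=\tfrac23h+o(h).
\]
Their leading eigenvectors make an angle $h/6+o(h)$ with that of $P$. By the multinomial central limit theorem, the empirical weights of a sample from $P$ are tilted with probability bounded away from zero. This proves the first assertion.

For the second, let $\tilde P$ have the tilted weights $w_1=w_2=(1+n^{-1/2})/4$ and $w_3=w_4=(1-n^{-1/2})/4$. Both $P$ and $\tilde P$ have $\gamma\ge1/2$ for large $n$. Since $\mathrm{KL}(\tilde P,P)\le\chi^2(\tilde P,P)=1/n$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/\sqrt2$. As $\sin\Theta$ is a metric, the two risks of any estimator sum to at least $(1-1/\sqrt2)(h/6+o(h))$. This is Le Cam's two-point argument.

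(c) Let $m_i$ and $\hat m_i$ be the values of $m_\xi(\rho_\xi)$ at $\xi=(\xv_i,r)$, with center $\muv$, computed from $P$ and from $\Xv$ respectively. Since $\Gv_P(\muv)=\mathbf 0$ and $A\le2$,
\[
E\|\Gv_\Xv(\muv)\|\le2n^{-1/2}+E|A(\hat m_1)-A(m_1)| .
\]
Given $\xv_1$, the quantity $\hat m_1$ averages $n$ terms in $[0,1]$, of which $n-1$ are independent with mean $m_1$. Thus $E[|\hat m_1-m_1|\mid\xv_1]\le1/n+\sqrt{m_1/n}$. Because $A$ is concave and increasing with values in $[1,2]$,
\[
|A(\hat m_1)-A(m_1)|\le1\wedge\frac{|\hat m_1-m_1|}{m_1},
\]
and the conditional expectation of this is at most $2/\sqrt{nm_1}$.

If $\rho_\zeta\le\rho_\xi$, then $\|\xi-\zeta\|\le2\rho_\xi$. Hence $m_1\ge k(2)T$, where $T=\Pr_\zeta(\rho_\zeta\le\rho_\xi)$ satisfies $ET^{-1/2}\le2$. We conclude that $E\|\Gv_\Xv(\muv)\|\le C_qn^{-1/2}$. Lemma~\ref{lem:coer}, applied to the empirical distribution with $\sigma=n^{-1/2}$, gives $E\delta_n\le C_qn^{-1/2}\log^\kappa(2n)$. Now use \eqref{eq:risk}.
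\end{proof}

\subsection{Technical details in Section~\ref{sec:rob}}

Below, $\ev_1,\dots,\ev_p$ are the coordinate vectors.

\subsubsection{Proof of Theorem~\ref{thm:equiv}}

\begin{proof}
Let $N\ge16$ be a multiple of four. Put $N_2=3N/2$, and $N_j=3N$ for $3\le j\le d+1$. Start from the following $n=(3d+\frac12)N$ points:
\begin{itemize}
\item $N$ points at the origin;
\item one point at each of $\pm3\ev_1,\pm4\ev_1,\dots,\pm(N/2+2)\ev_1$;
\item $N_j/2$ pairs $\pm H\ev_j$, for $2\le j\le d+1$.
\end{itemize}
Move the points of the second group to $2\ev_1$, one or two at a time, so that the multiplicity there runs through $0,1,3,5,\dots,N-1,N$. Then move the pairs of the third group, one pair at a time, to $\ev_1\pm H\ev_j$. Consecutive datasets in this sequence differ in at most two points.

Each dataset is invariant under a sign change of any coordinate $j\ge2$, so its center lies on the first axis. The first dataset is symmetric about $\mathbf 0$ and the last about $\ev_1$, so these are their centers. Let $M$ be the number of observations that coincide with the center. Then $M=N$ at the start, $M=0$ at the end, and $M$ never equals $N/2$.

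The centers lie in the convex hull and hence have norm at most $N$. Choose $H$ with $n(N+1)^2/H^2<1/2$. Then dilate all the datasets by a common factor, so that every nonzero distance between an observation and its center exceeds $r$. By equivariance, this changes neither $M$ nor the directions from the center to the observations. The matrix $\Sv$ is now diagonal, with
\[
0\le nS_{11}-(2N-M)<\tfrac12,\qquad 0\le N_j-nS_{jj}<\tfrac12\quad(2\le j\le d+1),
\]
and all other entries zero. Thus $\Vc_d$ is spanned by $\ev_3,\dots,\ev_{d+1}$, together with $\ev_2$ if $M>N/2$ and with $\ev_1$ if $M<N/2$.

Take a step at which $M$ passes from above $N/2$ to below it. The two subspaces have $\Theta=\pi/2$, so both datasets have $\bp\le2/n$. If $M\ne N$ before the step, the center was at the growing cluster, whose multiplicity then exceeded $N/2$. That multiplicity does not decrease, so $M\le1$ after the step. One of the two datasets therefore has $M=N$ or $M\le1$. Its eigengap is at least $(N/2-1)/n\ge1/(8d)$.
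\end{proof}

\subsubsection{A pair of nearby datasets}

Both lower bounds for M-centers come from one construction. Call a measure or dataset \emph{reflective} if it is invariant under a sign change of each coordinate $j\ge3$. Put $\Jv=\ev_1\ev_2^\top+\ev_2\ev_1^\top$.

\begin{lem}\label{lem:pair}
Fix a convex M-center, $a>0$ and $\alpha\in(0,\pi/4)$, and write $c=\cos\alpha$, $s=\sin\alpha$. Let $Q$ be a finitely supported reflective measure on the unit sphere, with mass $1-a(1+c)$ and $\int\uv\,dQ=as\,\ev_2$. Define
\[
\Sv^\pm=\int\uv\uv^\top dQ+ac(1+c)\ev_1\ev_1^\top+as^2\ev_2\ev_2^\top\pm acs\,\Jv .
\]
For every $\beta>0$ there are reflective datasets $\Xv^+,\Xv^-$ of equal size, differing in at most a fraction $a(1-c)+\beta$ of their points, with $\|\Sv(\Xv^\pm)-\Sv^\pm\|\le\beta$. Each has a unique center, at distance greater than $r$ from all its observations.
\end{lem}

\begin{proof}
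For small $h>0$, let $\av=-h(c\ev_1+s\ev_2)$ and $\bv=\ev_1+h(c\ev_1-s\ev_2)$. Let $Q_h$ be $Q$ dilated by $1/h$. Set
\[
P^+=a\,\delta_\av+ac\,\delta_\bv+Q_h,\qquad P^-=ac\,\delta_\av+a\,\delta_\bv+Q_h .
\]
Their total variation distance is $a(1-c)$, and neither is supported on a line. As $h\to0$, the directions of $\av$ and $\bv$ seen from $\muv^+=\mathbf 0$ tend to $(-c,-s)$ and $(1,0)$. Seen from $\muv^-=\ev_1$, they tend to $(-1,0)$ and $(c,-s)$. In both cases the directions of $Q_h$ tend to $Q$. Hence, under $P^\pm$, the direction of $\xv-\muv^\pm$ has mean tending to zero and second moment tending to $\Sv^\pm$.

Cancel each mean exactly by adding one atom in the opposite direction from $\muv^\pm$, with mass equal to the norm of that mean, and renormalize. This preserves reflectivity and changes the distributions by $o(1)$ in total variation. Now $\muv^\pm$ is the unique spatial median of $P^\pm$ and is not an atom. Fix a sufficiently small $h$.

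Take reflective datasets of a common size on the supports of $P^\pm$ dilated by $L$, with frequencies tending to those of $P^\pm$ as $L\to\infty$. We have $\varrho(Lt)/L\to bt$ locally uniformly, where $b\in(0,\infty)$ is the limiting slope. The rescaled convex objectives therefore converge locally uniformly to $bE_{P^\pm}\|\xv-\muv\|$. All their minimizers converge to $\muv^\pm$. Consequently every distance from a center to an observation tends to infinity, and $\Sv(\Xv^\pm)$ tends to the second moment of the directions under $P^\pm$.

For uniqueness, suppose that a segment consists of minimizers. Some observation lies off its line, and $\varrho$ is strictly increasing at large arguments. For large $L$, the loss of that observation is strictly convex along the segment, which is a contradiction.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bp}}

\begin{proof}
(a) Let $\lambda=1/(2d)$ and $a=\lambda/(1+c)$. In Lemma~\ref{lem:pair}, let $Q$ have mass $a(c\pm s)/2$ at $\pm\ev_2$, mass $a/2$ at each of $\pm(s\ev_1+c\ev_2)$, and mass $\lambda$ at each of $\pm\ev_3,\dots,\pm\ev_{d+1}$. Its total mass is $1-\lambda$ and $\int\uv\,dQ=as\,\ev_2$, as required. On the plane $\Lc=\mathrm{span}(\ev_1,\ev_2)$,
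\[
\Sv^+=\lambda\Iv+2acs\,\Jv,\qquad\Sv^-=\lambda\Iv .
\]
On $\Lc^\perp$, both matrices have the eigenvalue $2\lambda$ with multiplicity $d-1$, and their other eigenvalues vanish. Take $\alpha$ small, then a large integer $K$, and then $\beta<1/K$. Let $\Xv^\pm$ be the resulting datasets, of size $N$.

Let $\Xv$ consist of $K$ copies of $\Xv^+$. For a unit vector $\uv\in\Lc$, let $\Zv_\uv$ consist of $K-2$ copies of $\Xv^-$ and $N$ pairs $\muv(\Xv^-)\pm r\uv$. The loss of each pair is convex and symmetric about $\muv(\Xv^-)$, so that point is the unique center of $\Zv_\uv$. Thus
\[
\Sv(\Zv_\uv)=(1-2/K)\,\Sv(\Xv^-)+(2/K)\,\uv\uv^\top .
\]
By reflectivity, $\Lc$ is invariant under $\Sv(\Xv)$ and $\Sv(\Zv_\uv)$. Each leading subspace is spanned by $\ev_3,\dots,\ev_{d+1}$ and the leading eigenvector in $\Lc$.

The traceless symmetric matrices on $\Lc$ form a Euclidean plane under the operator norm. As $\uv$ turns, the traceless part of $\Sv(\Zv_\uv)$ on $\Lc$ describes a circle of radius $1/K$ whose center has norm at most $\beta$. This circle encloses the origin, so the leading eigenvector in $\Lc$ takes every direction. Some $\Zv_\uv$ therefore has $\Theta_{\Zv_\uv}=\pi/2$, and
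\[
\bp(\Vc_d;\Xv)\le a(1-c)+\beta+2/K .
\]
As $K\to\infty$, we have $\gamma\to4acs$ and $\lambda_d\to\lambda+2acs$. It remains to note that
\[
a(1-c)\cdot\frac{16(\lambda+2acs)}{(4acs)^2}=\frac{\lambda+2acs}{\lambda c^2}\longrightarrow1\qquad(\alpha\to0).
\]

(b) We use \eqref{eq:pert}, which is proved in the next subsection. At $\epsilon=\bp(\Vc_d;\Xv)$, some contamination has $\Theta_\Zv\ge\pi/4$, so $\gamma\le4\sqrt{\lambda_d\epsilon}+18\epsilon$. The claim is immediate if $18\epsilon\ge\gamma$. Otherwise, $\gamma^2-36\gamma\epsilon\le(\gamma-18\epsilon)^2\le16\lambda_d\epsilon$.

(c) For an $\epsilon$-contamination $\Zv$, write $\muv(\Zv)-\muv(\Xv)=D\ev$ with $D\ge0$ and $\|\ev\|=1$. Put
\begin{equation}\label{eq:notation}
\yv_i=\psi(\xv_i-\muv(\Xv)),\qquad\tilde\yv_i=\psi(\zv_i-\muv(\Zv)),\qquad\tau_i=\ev^\top(\yv_i-\tilde\yv_i).
\end{equation}
The estimating equations give $\sum_i\tau_i=0$. Choose subspaces $\Vc_0\subset\Vc_d(\Xv)\cap\ev^\perp$ and $\Wc_0\subset\Vc_d(\Zv)\cap\ev^\perp$ of dimension $d-1$. Let $\Bv$ be the projection onto $\Vc_0$ minus the projection onto $\Wc_0$. Then $\|\Bv\|\le1$ and $\Bv\ev=\mathbf 0$.

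By Lemma~\ref{lem:mono}, the quantity $\yv_i^\top\Bv\yv_i-\tilde\yv_i^\top\Bv\tilde\yv_i-2\tau_i$ is nonpositive for an unchanged point. For a replaced point, write $c=\ev^\top\yv_i$ and $\tilde c=\ev^\top\tilde\yv_i$. The same quantity is then at most $(1-c^2+2|c|)+(1-\tilde c^2+2|\tilde c|)\le4$. Averaging gives
\begin{equation}\label{eq:strong}
\tr\Bv(\Sv(\Xv)-\Sv(\Zv))\le4\epsilon .
\end{equation}
Let $\epsilon=\overline{\bp}(\Vc_d;\Xv)$ and take contaminations along which $\theta\to\pi/2$. Pass to a subsequence on which $\Sv(\Zv)$, $\Vc_d(\Zv)$, $\Vc_0$ and $\Wc_0$ converge. The limit $\Wc$ of $\Vc_d(\Zv)$ is orthogonal to $\Vc_d(\Xv)$ and is a leading eigenspace of the limit $\tilde\Sv$ of $\Sv(\Zv)$. In the limit, $\Vc_0\subset\Wc^\perp$ and $\Wc_0\subset\Wc$, so $\tr\Bv\tilde\Sv\le0$. Also $\Vc_0\subset\Vc_d(\Xv)$ and $\Wc_0\subset\Vc_d(\Xv)^\perp$, so
\[
\tr\Bv\Sv(\Xv)\ge(\lambda_2+\dots+\lambda_d)-(\lambda_{d+1}+\dots+\lambda_{2d-1}).
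\]
Combining these inequalities with \eqref{eq:strong} proves (c).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pert}}

\begin{proof}
(a) Apply Lemma~\ref{lem:pair} with $a=l_d/(1+c)$ and small $\alpha$. Give $Q$ mass $(l_{d+1}\pm as)/2$ at $\pm\ev_2$. Assign each remaining $l_j$, $j\ne d,d+1$, to a different pair among $\pm\ev_3,\dots,\pm\ev_p$, split equally. The matrices $\Sv^\pm$ are diagonal and equal outside their leading blocks
\[
\begin{pmatrix}c\,l_d&\pm acs\\ \pm acs&l_{d+1}+as^2\end{pmatrix}.
\]
As $\alpha\to0$, their eigenvalues tend to $l_1,\dots,l_p$. The angle between their leading $d$-dimensional subspaces is $(1+o(1))\,l_d\alpha/(l_d-l_{d+1})$, while $a(1-c)=(1+o(1))\,l_d\alpha^2/4$. Take $\Xv=\Xv^+$, $\Zv=\Xv^-$ and $\epsilon=a(1-c)+\beta$, with first $\alpha$ and then $\beta$ sufficiently small.

(b) Assume $\Theta_\Zv>0$ and use the notation \eqref{eq:notation}. Since $\sum_i\tau_i=0$ and $|\tau_i|\le2$, the values $\tau_i\ge0$ of the unchanged points sum to at most $2\epsilon n$. Take $\Lc$, $\Bv$ and $a$ from Lemma~\ref{lem:plane}, and choose an orthonormal basis $\fv_1,\fv_2$ of $\Lc$ with $\fv_2\perp\ev$.

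Consider an unchanged point and drop its index. Put $\gv=\yv-\tilde\yv$, $s=\|\Pi\yv\|$ and $\tilde s=\|\Pi\tilde\yv\|$. By Lemma~\ref{lem:mono}, $\|\gv\|^2\le2\tau$ and
\[
|\fv_2^\top\yv|\,\|\gv\|\le s(\tau+|s-\tilde s|)\le\tau+|s^2-\tilde s^2|\le3\tau .
\]
It follows that
\[
\yv^\top\Bv\yv-\tilde\yv^\top\Bv\tilde\yv=2\yv^\top\Bv\gv-\gv^\top\Bv\gv\le2|\fv_1^\top\yv|\sqrt{2\tau}+8\tau .
\]
For a replaced point, the left side is at most $2$. We average, using the Cauchy--Schwarz inequality and $\fv_1^\top\Sv(\Xv)\fv_1\le a$, and obtain
\[
(a-\lambda_{d+1})\sin(2\Theta_\Zv\wedge\tfrac\pi2)\le\tr\Bv(\Sv(\Xv)-\Sv(\Zv))\le4\sqrt{a\epsilon}+18\epsilon .
\]
The function $a\mapsto(4\sqrt{a\epsilon}+18\epsilon)/(a-\lambda_{d+1})$ decreases on $[\lambda_d,\infty)$, which proves \eqref{eq:pert}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:new}}

\begin{proof}
Since $\Gv_\Xv(\muv(\Xv))=\Gv_\Zv(\muv(\Zv))=\mathbf 0$, Lemma~\ref{lem:sens} gives
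\[
\|\Gv_\Xv(\muv(\Zv))-\Gv_\Xv(\muv(\Xv))\|\le8\epsilon .
\]
Apply Lemma~\ref{lem:coer} to $\Xv$ with $\sigma=\epsilon$. The replaced points add at most $2\epsilon$, and \eqref{eq:new} follows. Lemma~\ref{lem:plane} then gives the bound on $\sin\Theta_\Zv$.

At $\epsilon=\bp(\Vc_d;\Xv)$, that bound reads $\gamma\le C_q\epsilon\log^\kappa(2/\epsilon)$. In particular $\epsilon\ge c_q\gamma^2$, so $\log(2/\epsilon)\le C_q\log(2/\gamma)$. Substituting this back gives $\epsilon\ge c_q\gamma/\log^\kappa(2/\gamma)$.
\end{proof}

\end{document}
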